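# The Memory Needed for Selecting Forecasts

Claude

*Autonomous unpublished manuscript*

We ask how much must be remembered about past errors in order to do nearly as well as the best of a fixed number of forecasts. The errors are bounded and do not react to our choices, but are otherwise arbitrary. A rule may consult a calendar and a table of random numbers free of charge, and it carries one of $S$ states from each period to the next. For any $\gamma>0$, large $n$, and $S$ above a suitable power of $\log n$, we show that the least expected regret over $n$ periods is $\max\{\sqrt n,(n^2/S)^{1/3}\}$ to within a factor $n^\gamma$. Consequently, regret $n^\alpha$ takes $\Theta(\log\log n)$ bits when $2/3<\alpha<1$, and $(2-3\alpha+o(1))\log_2 n$ bits when $1/2<\alpha\le 2/3$.

*Subject classification:* Forecasting: combining forecasts, limited memory.

---

A decision maker who receives conflicting forecasts must decide in each period which one to follow. Foster and Vohra (1993) showed that this can be done well with no model of the events or of the forecasters. Their Mixing Method randomizes between two forecasts. Its regret, the amount by which its expected total error exceeds that of the better forecast, is of order $\sqrt n$ after $n$ periods. (The guarantee goes back, in the language of repeated games, to Hannan 1957.) They identified the keeping of error records as the main burden of the method, and used sampling to reduce the number of errors that must be collected. Our subject is the other part of that burden, the size of the record.

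Three lines of work bear on this question. The first studies finite machines that predict arbitrary sequences. A counter with $S$ states has regret of order $n/S+S$, and Meron and Feder (2004) show that order $1/S$ per period is best possible for machines with fixed deterministic transitions.

The second assumes independent observations. It begins with Cover (1969) and Hellman and Cover (1970), and is surveyed by Berg, Ordentlich and Shayevitz (2024). The result closest to ours is due to Braverman, Garg and Zamir (2021). They show that a machine with a calendar can detect a bias of $n^{-a}$ in $n$ coin tosses with $O(\log n)$ states if $a<1/3$, but needs polynomially many states if $a>1/3$. Their construction is for a coin whose bias never changes, which is the kind of assumption Foster and Vohra set out to avoid.

The third line concerns very large numbers of forecasters (Srinivas et al. 2022, Peng and Zhang 2023, Peng and Rubinstein 2023). It reduces the number of forecasters being tracked, but its memory bounds are polynomial in $\log n$ bits.

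We give a rule, the Tally Method (TM), whose regret with $S\le\sqrt n$ states is about $(n^2/S)^{1/3}$ on every bounded error sequence fixed in advance. The rule uses a free calendar and random table, needs $S$ to be at least a power of $\log n$, and applies to any fixed number of forecasters. Independent coin tosses already force this much regret. So, as far as exponents are concerned, dropping every assumption of independence and stationarity costs no memory. For regret $n^{0.67}$, for instance, a counter needs about $0.33\log_2 n$ bits and TM needs $O(\log\log n)$.

Section 1 says how memory is measured. Section 2 describes TM and states its guarantee, which is the main result. Section 3 gives the matching lower bound and shows that deterministic averaging cannot do the same. The proofs are collected in the Appendix.

## 1. A DEFINITION OF MEMORY

There are $N\ge2$ forecasters. The error of forecaster $i$ in period $t$ is $e_{it}\in[0,1]$. Any error measure with this range may be used. The errors are fixed in advance, and those of period $t$ are revealed after the selection for that period is made.

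A *table* is a random object whose distribution does not depend on the errors. It is drawn once and may be read at any time, but nothing can be written in it. A *rule with $S$ states* starts in a fixed state. In period $t$ it selects a forecaster as a function of $t$, its state and the table. It then moves to a new state as a function of these and of $e_{1t},\dots,e_{Nt}$. We say that it uses $\log_2S$ bits. Thus we count exactly the information about past errors that is carried between periods. In the terms of computer science, a rule is a random read-once branching program of width $S$.

If $i_t$ is the forecaster selected in period $t$, the *regret* is

$$E\sum_{t=1}^n e_{i_t t}-\min_i\sum_{t=1}^n e_{it}.$$

Let $R_N(n,S)$ be the infimum, over rules with $S$ states, of the worst regret over all error sequences. Two examples illustrate the definition.

**Example 1.** Let $N=2$ and let the errors be 0 or 1. Keep the running difference of the errors, confined to a range of $S$ integers, and let the selection probability be linear in it. This is a bounded version of the Mixing Method. Its regret is $O(n/S+S)$.

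**Example 2.** Suppose a rule holds a number $c\in\{1,\dots,Q\}$ and wishes, with probability $1/Q$, to spend the coming week on a side calculation that needs $Q'$ states. The obvious arrangement uses $QQ'$ states. Instead, let the table give the week a uniform label in $\{1,\dots,Q\}$, and do the calculation only if the label equals $c$. The rule can then forget $c$ and read it back from the table when the week ends. This uses $Q+Q'$ states.

The idea of running a recursion without storing its stack is due to Braverman, Garg and Zamir. We use it in the randomized form of Example 2, because each week is then examined with the same probability whatever the past has been.

## 2. THE TALLY METHOD

Fix integers $k\ge2$ and $1\le D_0\le D$, and put

$$\ell=\lceil\ln n\rceil,\quad \Lambda=100\ell,\quad K=\Lambda^k,\quad r=6k,\quad \lambda=K^{-r},\quad Z=\ell/\lambda .$$

To *round* a number $a\in[-1,1]$ is to replace it by its sign with probability $|a|$, and by 0 otherwise. Every rounding uses its own independent coin from the table.

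**Blocks.** There are levels $d=0,\dots,D$. Those with $d<D_0$ are *low* and have $Q_d=\Lambda$. The others are *high* and have $Q_d=\Lambda K$. Define

$$L_0=1,\quad L_{d+1}=K^2Q_dL_d/\Lambda,\qquad u_0=K^r,\quad u_{d+1}=KQ_du_d,$$

$$\epsilon_d=u_d/L_d=K^r(\Lambda/K)^d,\qquad h_d=K^5u_d .$$

Level $d$ cuts time into consecutive *blocks* of $L_d$ periods. (Errors after period $n$ are taken to be zero.) A block of level $d\ge1$ consists of $K^2$ or $K^3$ blocks of level $d-1$, its *children*. Each block is *assigned* to at most one pair of forecasters, independently of the other blocks. A block of level $d$ goes to any given pair with probability $1/Q_d$.

**Tallies.** Fix a pair $i<j$. Let $x_t^{ij}=e_{jt}-e_{it}$, and let $\chi_J$ indicate that block $J$ is assigned to this pair. Each block $J$ ends with a *report* $\sigma_J\in\{-1,0,1\}$.

The report of the single period $t$ is $x_t^{ij}/u_0$, rounded. A block of level $d\ge1$ keeps a *tally*, which starts at 0. When a child $I$ ends, we add $\chi_I\sigma_I$ to the tally and cut the result back to $[-K,K]$. The signed amount cut off is a *spill*. Write $s_{dt}$ for the spill at level $d$ in period $t$, which is 0 if nothing is cut off. The block's report is its final tally divided by $K$, rounded.

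These quantities are defined for every block and pair, but TM needs them only when the block is assigned to the pair.

**Estimates.** Let $J_d$ be the block of level $d$ containing $t$. For $1\le m\le D$, set

$$\xi^{ij}_t(m)=\sum_{d=1}^m Q_d\,\chi_{J_d}\frac{u_d}{K}\,s_{dt}\;+\;Q_m\,\chi_{J_m}u_m\,\sigma_{J_m}\mathbf 1\{J_m\text{ ends at }t\}. \tag{1}$$

Extend $x^{ij}$ and $\xi^{ij}$ to all $i,j$ by antisymmetry. As in Foster and Vohra's sampled estimator, each term is divided by the probability that it is observed.

**Selection.** TM keeps scores $y_1,\dots,y_N\in\{-Z,\dots,0\}$, initially 0. Let $p_{it}$ be the probabilities proportional to $e^{\lambda y_i}$ at the start of period $t$. At the end of the period, add to each $y_i$ the rounding $\zeta_{it}$ of

$$\sum_j p_{jt}\,\xi_t^{ij}(D)/h_D .$$

Then subtract the largest score from all the scores, and raise any score below $-Z$ to $-Z$. This is a form of exponential weighting (Littlestone and Warmuth 1994).

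TM also runs one *speculator*. The table picks an ordered pair $i\ne j$ and a level $d\in\{1,\dots,D\}$, uniformly and independently of everything else. If $d\le r$, the speculator's stake $w_t$ is always 0. Otherwise $w_t=e^{\lambda z_t}$, where $z_1=-Z$. To get $z_{t+1}$, add to $z_t$ the rounding of

$$\big(\xi^{ij}_t(d-r)-\epsilon_d/8\big)/h_{d-r}$$

and cut the result back to $[-Z,0]$. This statistic is a relative of Page's (1954) cumulative sum. Betting on it at almost no risk is in the spirit of Kapralov and Panigrahy (2011).

In period $t$, TM starts from the probabilities $p_{1t},\dots,p_{Nt}$, moves probability $p_{it}p_{jt}w_t$ from $j$ to $i$, and selects accordingly.

**Record keeping.** TM stores the scores, $z_t$, and one tally for each low level $d\ge1$. Assignments of low blocks are read from the table. For all the high levels together it stores a single *note*. The note holds the level and tally of the smallest assigned high block in progress, and is blank if there is none.

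The table gives every high block an independent label. It is uniform on a set of $\Lambda K$ elements that includes every combination (pair, note). When high blocks begin they are examined from largest to smallest. A block is assigned to a pair if its label consists of that pair and the current note, and the note then becomes (the block's level, 0). When blocks end they are closed from smallest to largest. On closing an assigned high block, TM computes its report, restores the old note from the label, and passes the report to the parent if the parent is assigned to the same pair.

**Theorem 1.** *Fix $N\ge2$ and $\gamma>0$. There are constants $c$ and $n_0$ such that, if $n\ge n_0$ and $S\ge(\ln n)^c$, the parameters of TM can be chosen so that it has at most $S$ states and its regret on every fixed sequence of errors in $[0,1]$ is at most*

$$n^\gamma\max\{\sqrt n,\ (n^2/S)^{1/3}\}.$$

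The exponent can be read off from the parameters. Each level divides the noise per period, $\epsilon_d$, by roughly $K$. It either multiplies the block length by $K^3$ and costs almost no memory, or multiplies the length by $K^2$ and the number of states by about $K$. So $n\approx K^{3D-D_0}$, $S\approx K^{D_0}$, and the regret is roughly $nK^{-D}\approx(n^2/S)^{1/3}$.

This calculation ignores spills, which are the difficulty with arbitrary errors. Discarding them would bias the estimates, while keeping them adds noise that can far exceed $\epsilon_D$. The proof shows that spills can be charged to blocks in which one forecaster really does run ahead of another, and that the charge does not compound from level to level. The speculator profits from such blocks, and its expected profit pays for the noise.

Two further points deserve mention. First, the exponent does not depend on $N$. Combining forecasts two at a time, as Foster and Vohra suggest, would raise the number of states to the power $N-1$. TM avoids this because all pairs share the same tallies.

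Second, $n$ need not be known. Cut the periods from $2^s$ to $2^{s+1}-1$ into $s$ nearly equal epochs, and start TM afresh in each, with an independent table and polylogarithmically many states. An unfinished epoch can be padded with zero errors, so Theorem 1 applies to it too. By period $n$ there have been $O(\log^2n)$ epochs, each of length $O(n/\log n)$. The regret is therefore $O(n^{2/3+\gamma}\log^2n)$, and the variance of the total error is $O(n^2/\log n)$. For $\gamma<1/3$, Chebyshev's inequality shows that this rule is *better* than every forecaster in Foster and Vohra's sense. It uses $O(\log\log n)$ bits in period $n$.

## 3. THE LIMITS OF A SHORT RECORD

No rule improves on the exponent in Theorem 1, even for independent and identically distributed errors. The next result is a quantitative form of the coin-tossing bound of Braverman, Garg and Zamir. We prove it directly because we need the explicit dependence on $S$.

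**Theorem 2.** *For all $N\ge2$, $n\ge1$ and $S\ge1$,*

$$R_N(n,S)\ge\tfrac1{32}\max\{\sqrt n,\ (n^2/S)^{1/3}\}.$$

**Corollary.** *Fix $N\ge2$ and $\alpha$. As $n\to\infty$, the least number of bits with which a rule of Section 1 can guarantee regret at most $n^\alpha$ is*

$$(2-3\alpha+o(1))\log_2n\quad\text{if }\tfrac12<\alpha\le\tfrac23,\qquad\qquad \Theta(\log\log n)\quad\text{if }\tfrac23<\alpha<1.$$

Foster and Vohra observe that, for convex error measures, their random selection can be replaced by a weighted average at no loss. When memory is scarce, the randomness cannot be removed altogether. The following uses a threshold argument familiar from finite-memory prediction (see Meron and Feder 2004).

**Theorem 3.** *Let two forecasters always predict 1 and 0, respectively. Let outcomes be 0 or 1, and let error be absolute deviation. Any deterministic rule with a calendar and $S$ states that announces a weighted average of the two forecasts has regret at least $n/(4S)$ on some sequence.*

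Theorem 1 is asymptotic, and its constant $c$ is large. Its proof uses both the rereading of the table and the assumption that errors do not react to our selections. We make no claim about the exponent when either is withdrawn, or when $N$ grows with $n$.

## APPENDIX

Theorem 1 rests on three lemmas. Until its proof is complete, $N$ and $k$ are fixed, $L_D\le n$, and $n$ is sufficiently large in terms of $N$ and $k$. Constants in $O(\cdot)$ depend only on $N$. We have $Q_d\le K^2$, $u_d\le K^3u_{d-1}$ and $\sum_{d\le m}u_d\le2u_m$. Also $K^{2D}\le L_D\le n$, so $D=o(\ell)$.

In the lemmas the assignments and rounding coins are independent, as in the description of the blocks, and we condition on the choice of speculator. Let $\mathcal F_t$ be generated by the assignments of blocks begun by period $t$ and the coins belonging to periods up to $t$. A sequence $a_1,\dots,a_n$ is *predictable* if $a_t$ is $\mathcal F_{t-1}$-measurable. With $a_0=0$, write

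$$\|a\|=E\sum_{t=1}^n|a_t-a_{t-1}|.$$

When a pair is fixed we drop the superscript $ij$. Its expected rate of spilling is

$$\rho_t=\sum_{d=1}^D\frac{u_d}{K}E|s_{dt}|,$$

which we take to be the same for both orderings of the pair.

**Lemma 1.** *Let $\xi_t=\xi_t(m)$. Then $|\xi_t|\le h_m/2$. For every bounded predictable sequence $a$,*

$$\Big|E\sum_t a_t(\xi_t-x_t)\Big|\le h_m\|a\|, \tag{2}$$

*and if $a_t\ge0$ for all $t$,*

$$E\sum_t a_t|\xi_t|\le E\sum_t a_t(\rho_t+\epsilon_m)+h_m\|a\|. \tag{3}$$

**Proof.** Over its whole life, a block of level $d$ contributes to (1) terms of total absolute value at most $Q_d(K^3u_d/K+u_d)\le2K^4u_d$. Hence $|\xi_t|\le4K^4u_m\le h_m/2$.

For a block $J$ of level $d$, put $Y_J=u_dE\sigma_J$. Let $A_d(\tau)$ be the sum of $Y_J$ over the blocks of level $d$ finished by period $\tau$. Then $A_0(\tau)=\sum_{t\le\tau}x_t$.

At any time, a block's tally plus its spills so far equals $\sum\chi_I\sigma_I$ over its finished children. Multiply this by $u_d/K=Q_{d-1}u_{d-1}$ and take expectations. Since $\chi_I$ is independent of $\sigma_I$, the right side becomes $\sum Y_I$. At most one block of level $d$ is in progress, and its tally is at most $K$ in absolute value. So

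$$\Big|A_{d-1}(\tau)-A_d(\tau)-\frac{u_d}K\sum_{t\le\tau}Es_{dt}\Big|\le u_d .$$

A block's assignment is independent of its own spills and report. Summing over $d\le m$ therefore gives $|\sum_{t\le\tau}(E\xi_t-x_t)|\le2u_m$ for every $\tau$.

Now consider $\sum_{t=\tau}^n\xi_t$. The contributions of blocks that begin at or after $\tau$ are independent of $\mathcal F_{\tau-1}$. The other contributions come from at most one block per level, and total at most $4K^4u_m$ in absolute value. Thus

$$\Big|E\Big[\sum_{t=\tau}^n(\xi_t-x_t)\,\Big|\,\mathcal F_{\tau-1}\Big]\Big|\le8K^4u_m+4u_m\le h_m .$$

Writing $a_t=\sum_{\tau\le t}(a_\tau-a_{\tau-1})$ and exchanging the sums proves (2).

For (3), form $\xi_t^*\ge|\xi_t|$ by replacing $s_{dt}$ with $|s_{dt}|$ and $\sigma_{J_m}$ with 1 in (1). Put $\mu_t=\epsilon_m+\sum_{d\le m}(u_d/K)E|s_{dt}|$. The partial sums of $E\xi^*_t-\mu_t$ are at most $u_m$ in absolute value. The argument just given proves (2) for $\xi_t^*-\mu_t$, and $\mu_t\le\rho_t+\epsilon_m$. ∎

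Since $\epsilon_d\le u_0$, the lemma also shows that every number TM rounds lies in $[-1,1]$.

Write $u_J=u_d$ for a block of level $d$. A block $J\subseteq[1,n]$ is *steep* if the sum of $x_t$ over some initial segment of $J$ exceeds $u_J/2$ in absolute value. It is *steep upward* if the sum over the shortest such segment is positive. No block of level $d\le r$ is steep, because $\epsilon_d\ge2$ there. For a sequence $g$, put $g_J=\min_{t\in J}g_t$.

**Lemma 2.** *For every random sequence $g$ with values in $[0,1]$,*

$$E\sum_t g_t\rho_t\le4K^3\sum_{J\text{ steep}}u_J\,Eg_J+5Ku_D\|g\|.$$

**Proof.** Let $X_J=\sum_{t\in J}x_t$. For $J\subseteq[1,n]$, put $\delta_J=|Y_J-X_J|$ if $J$ is not steep, and $\delta_J=0$ if it is. Single periods have $\delta_J=0$. For any block $J$ of level $d\ge1$, let $V_J=(u_d/K)\sum_{t\in J}E|s_{dt}|$. On average $K^2/\Lambda$ children are assigned to the pair, so

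$$V_J\le Ku_d/\Lambda\le K^3u_{d-1}.$$

Since $\delta_J\le\frac32u_d$, we always have

$$V_J+\delta_J\le3K^3u_{d-1}. \tag{4}$$

We claim that if neither $J$ nor any of its children is steep, then

$$V_J+\delta_J\le\sum_{I\text{ child of }J}\delta_I+\frac1n. \tag{5}$$

For each child $I$, let $\sigma'_I$ be a convex combination of $\sigma_I$ with one of the constants $\pm1$, chosen to have mean $X_I/u_{d-1}$. Then $\sigma_I'-\sigma_I$ has constant sign, so $u_{d-1}E|\sigma_I'-\sigma_I|=\delta_I$. Run a second, real-valued tally on the increments $\chi_I\sigma_I'$. Let $Y'_J$ be $u_d/K$ times its expected final value, and let $V'_J$ be $u_d/K$ times its expected total absolute spill.

Both the part of a number that is kept by the cut and the part that is spilled are nondecreasing functions of that number. So at each step, the distance between the two tallies after the cut plus the distance between the two spills equals the distance before the cut. By induction, the final tallies $c,c'$ and the spills $s,s'$ satisfy

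$$|c-c'|+\sum|s-s'|\le\sum_I\chi_I|\sigma_I-\sigma_I'|.$$

Multiplying by $u_d/K$ and taking expectations gives $|Y_J-Y'_J|+V_J-V_J'\le\sum_I\delta_I$. The second tally and its spills add up to $\sum_I\chi_I\sigma'_I$, so $|Y'_J-X_J|\le V'_J$. Hence (5) follows if $2V_J'\le1/n$.

The increments $\chi_I\sigma_I'$ are independent and bounded by 1, and their variances total at most $K^2/\Lambda$. As $J$ is not steep, each of their partial sums has mean at most $K/2$ in absolute value. A spill requires some partial sum to deviate from its mean by more than $K/2$. By Bernstein's inequality and a union bound, this has probability at most

$$2K^3\exp\Big(-\frac{K^2/4}{2K^2/\Lambda+2K/3}\Big)\le2K^3e^{-3\Lambda/32}\le n^{-8}.$$

Therefore $V'_J\le K^2u_dn^{-8}\le K^{r+2}n^{-7}$, which proves (5).

Let $T\subseteq[1,n]$ be an interval. Sum over the blocks of positive level contained in $T$, using (5) where it applies and (4) elsewhere. Every nonzero $\delta_I$ on the right also appears on the left. Charge each use of (4) to the block itself if it is steep, and otherwise to a steep child. A steep block $J$ is charged at most $4K^3u_J$ in all. At each level, at most two further blocks meet $T$, and each has $V_J\le Ku_d$. The terms $1/n$ total at most 1. Thus

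$$\sum_{t\in T}\rho_t\le4K^3\sum_{J\subseteq T,\ J\text{ steep}}u_J+5Ku_D .$$

Apply this to each maximal interval of $\{t:g_t>a\}$ and integrate over $a\in[0,1]$. A block $J$ lies in one of these intervals exactly when $a<g_J$. The integral of the number of intervals is at most $\sum_t|g_t-g_{t-1}|$. Taking expectations completes the proof. ∎

**Lemma 3.** *Let $w_t$ be the stake of the speculator for a given ordered pair and level $d$. Let $g$ be predictable with values in $[0,1]$, and let $G=\sum Eg_J$, the sum being over the blocks of level $d$ that are steep upward. Then*

$$E\sum_t g_tw_tx_t\ge\tfrac14u_dG-2u_d\|g\|-6\lambda\,E\sum_t g_t\rho_t .$$

**Proof.** If $d\le r$, then $w=0$ and $G=0$. Otherwise put $m=d-r$, $h=h_m$ and $\theta=\epsilon_d/8$. Since $\Lambda^r=K^6$ and $u_d\ge(K\Lambda)^ru_m$,

$$h/\lambda\le u_d/K,\qquad 12\lambda\epsilon_m=12\epsilon_d/K^6\le\theta\le\epsilon_m. \tag{6}$$

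In each block counted in $G$, take the shortest initial segment whose sum exceeds $u_d/2$ in absolute value. Let $v_t$ be 1 on these segments and 0 elsewhere. This sequence is not random. On each segment the partial sums of $x_t-\theta$ are at most $u_d$ in absolute value, and the full sum is at least $3u_d/8$. Summation by parts gives

$$E\sum_t g_tv_t(x_t-\theta)\ge\tfrac38u_dG-u_d\|g\|. \tag{7}$$

At either end of a segment, $g_t$ is at most $g_J$ plus the variation of $g$ within $J$. So $\|gv\|\le3\|g\|+2G$.

Let $\zeta_t$ be the rounded increment offered to $z_t$, and let $W=E\sum_t g_tw_t|\zeta_t|$. Since $|w_{t+1}-w_t|\le2\lambda w_t|\zeta_t|$, we have $\|gw\|\le\|g\|+2\lambda W$. By (3),

$$hW\le E\sum_t g_tw_t(\rho_t+\epsilon_m+\theta)+h\|g\|+2\lambda hW,$$

and hence

$$hW\le2E\sum_t g_tw_t(\rho_t+2\epsilon_m)+2h\|g\|. \tag{8}$$

Next, in every period,

$$(v_t-w_t)\zeta_t\le\frac{w_t-w_{t+1}}\lambda+v_t(z_{t+1}-z_t)+\lambda w_t|\zeta_t|+\frac1n .$$

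If the step is not cut, this follows from $e^a\le1+a+a^2$ for $|a|\le1$. If it is cut at 0, the left side is at most 0. If it is cut at $-Z$, the left side is at most $e^{-\lambda Z}\le1/n$. Multiply by $g_t$, sum by parts and take expectations to get

$$E\sum_t g_t(v_t-w_t)\zeta_t\le\|g\|/\lambda+Z\|gv\|+\lambda W+\|g\|.$$

On the left we may replace $\zeta_t$ by $(\xi_t(m)-\theta)/h$. Multiply by $h$ and apply (2) with $a=g(v-w)$. With the bounds on $\|gv\|$ and $\|gw\|$, and then (8), this yields

$$E\sum_t g_t(v_t-w_t)(x_t-\theta)\le O(\ell h/\lambda)(G+\|g\|)+6\lambda E\sum_t g_t\rho_t+12\lambda\epsilon_mE\sum_t g_tw_t .$$

By (6), the last term is at most $\theta E\sum_t g_tw_t$, which also appears on the left. Again by (6), the coefficient $O(\ell h/\lambda)$ is at most $u_d/8$ for large $n$. Combining with (7) proves the lemma. ∎

**Theorem 1.** *For fixed $N$ and $\gamma$, large $n$, and $S\ge(\ln n)^c$, TM attains regret at most $n^\gamma\max\{\sqrt n,(n^2/S)^{1/3}\}$ with at most $S$ states.*

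**Proof.** We first check the record keeping. There are at most $1+D(2K+1)$ notes. Since $D=o(\ell)$, a set of $\Lambda K$ labels can include every combination (pair, note). Likewise $\binom N2\le\Lambda$, as the low levels require.

While a block is in progress, no larger block's tally changes, because the current child of that larger block has not ended. The note restored from a label is therefore correct. When a high block comes to be closed, or to receive a child's report, it is assigned exactly when the note shows its level. Its pair can then be read from its label. So TM can compute every term of (1).

The note at the start of a high block is determined by the errors and by table entries used earlier. The block's label is independent of these. Given all of them, the block is assigned to each pair with probability $1/(\Lambda K)$. Hence the assignments and coins have the independent distribution assumed in the lemmas.

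The number of states is at most

$$(2K+1)^{D_0-1}\cdot\Lambda K\cdot(Z+1)^{N+1}\le(3K)^{D_0-1}K^b,\qquad b=(N+1)(r+1)+2. \tag{9}$$

We next bound the regret of the probabilities $p_{it}$ before the speculator acts. Put $h=h_D$, $\xi=\xi(D)$ and

$$V=E\sum_{t,i}p_{it}|\zeta_{it}|,\qquad U=1+\lambda V,\qquad \Gamma=\sum_{i\ne j}E\sum_t p_{it}p_{jt}\rho_t^{ij}.$$

None of these depends on the choice of speculator.

If nonnegative weights with total $A$ are changed by a total absolute amount $B$, the normalized weights change by at most $2B/A$ in total. After the largest score has been subtracted, the weights $e^{\lambda y_i}$ total at least 1, and raising scores to $-Z$ adds at most $N/n$. Therefore

$$\sum_i|p_{i,t+1}-p_{it}|\le4\lambda\sum_ip_{it}|\zeta_{it}|+2N/n .$$

It follows that $\|p_i\|$ and $\|p_ip_j\|$ are $O(U)$. By (3),

$$hV\le\sum_{i\ne j}E\sum_tp_{it}p_{jt}|\xi_t^{ij}|\le\Gamma+\epsilon_Dn+O(hU).$$

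Since $\lambda\to0$, this gives

$$hU\le2(h+\lambda\Gamma+\lambda\epsilon_Dn). \tag{10}$$

Fix a forecaster $i$. Using $e^a\le1+a+a^2$ once more,

$$\frac1\lambda\ln\frac{p_{it}}{p_{i,t+1}}\le-\zeta_{it}+\sum_jp_{jt}\zeta_{jt}+\lambda\sum_jp_{jt}|\zeta_{jt}|+\frac N{\lambda n}.$$

The left side sums over $t$ to at least $-(\ln N)/\lambda$. The term $\sum_jp_{jt}\zeta_{jt}$ has mean zero because $\xi$ is antisymmetric. Thus

$$E\sum_{t,j}p_{jt}\xi_t^{ij}\le2Nh/\lambda+\lambda hV.$$

By (2), the excess of expected error over that of forecaster $i$ is

$$E\sum_{t,j}p_{jt}x_t^{ij}\le2Nh/\lambda+O(hU). \tag{11}$$

Now we add the speculator. The one for the ordered pair $(i,j)$ and level $d$ lowers the expected error by $E\sum_tp_{it}p_{jt}w_tx_t^{ij}$. Apply Lemma 3 with $g=p_ip_j$ and sum over ordered pairs and levels. A block that is steep for a pair is steep upward for exactly one of its two orderings. Lemma 2 therefore shows that the sum of these savings is at least

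$$\frac{\Gamma}{32K^3}-6D\lambda\Gamma-O(u_DU).$$

The expected saving is this sum divided by $N(N-1)D$. Subtract it from (11) and use (10). The regret of TM is at most

$$O(h/\lambda+\epsilon_Dn)+\Big(O(\lambda)-\frac1{32N^2DK^3}\Big)\Gamma .$$

The coefficient of $\Gamma$ is negative, since $\lambda\le K^{-12}$ and $D\le K$. Also $u_D=\epsilon_DL_D\le\epsilon_Dn$. So the regret is at most

$$O\big(K^{2r+5}(\Lambda/K)^Dn\big). \tag{12}$$

It remains to choose the parameters. Take $k\ge2$ with $1/k<\gamma$, and let $c=kb+1$, so that $S\ge K^b$ for large $n$. If $S>\sqrt n$, replace it by $\lfloor\sqrt n\rfloor$. Let $D_0$ be the largest integer with $(3K)^{D_0-1}K^b\le S$. By (9), TM then has at most $S$ states. Let $D$ be the largest integer with $K^{3D-D_0}\le n$. Since $K^{2D_0}\le S^2\le n$, we have $D\ge D_0\ge1$ and $L_D=K^{3D-D_0}\le n$.

By the maximality of $D$ and $D_0$,

$$K^{3D+3}>nK^{D_0}>nS\,3^{-D}K^{-b}.$$

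Moreover $(3^{1/3}\Lambda)^D\le\Lambda^{2D}=K^{2D/k}\le n^{1/k}$. Hence (12) is

$$O\big(K^{2r+6+b/3}\,n^{1/k}\,(n^2/S)^{1/3}\big).$$

The power of $K$ is bounded by a fixed power of $\ln n$, and $1/k<\gamma$. The theorem follows. ∎

For the lower bounds, let $x_1,x_2,\dots$ be independent signs with mean $\beta$. Forecaster 1 has error $(1-x_t)/2$, and all the others have error $(1+x_t)/2$. These errors arise from constant forecasts of a binary event, so seeing the forecasts would not help a rule. Fix the table and a period $t\le n$. Let $f(\beta)$ be the probability that a given rule with $S$ states selects forecaster 1 in that period.

**Lemma 4.** *If $|\beta|\le1/2$, then $f'(\beta)\le2(nS)^{1/3}$.*

**Proof.** For each period $\tau\le t$ and each state, consider the probability of selecting forecaster 1 in period $t$ when the rule starts period $\tau$ in that state. Let $a$ be its value at $\beta$ and $b$ its derivative there. For $\tau=t$, the point $(a,b)$ is $(0,0)$ or $(1,0)$. For $\tau<t$, put $q=(1+\beta)/2$ and let $(a_\pm,b_\pm)$ be the points of the two successor states. Then

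$$a=qa_++(1-q)a_-,\qquad b=qb_++(1-q)b_-+(a_+-a_-)/2 .$$

Begin with $(0,0)$ and $(1,0)$, and insert the other points one at a time in decreasing order of $\tau$. There are at most $nS$ insertions. Let $H$ be the least concave function on $[0,1]$ lying on or above the points so far. If $a\in\{0,1\}$ then $b=0$, since the probability is at an extremum. So $H(0)=H(1)=0$ throughout.

Suppose that inserting $(a,b)$ changes $H$ to $\tilde H$, with $\eta=b-H(a)>0$. Concavity of $H$ forces $a_-<a<a_+$. The drop in the slope of $\tilde H$ at $a$ is at most

$$\frac{b-b_-}{a-a_-}-\frac{b_+-b}{a_+-a}=\frac1{2q}+\frac1{2(1-q)}\le3 .$$

The difference $\Delta=\tilde H-H$ vanishes at 0, at 1, and at every corner of $\tilde H$ other than $a$. Integration by parts gives

$$\int\tilde H'^2-\int H'^2\le2\int\Delta'\tilde H'\le6\eta .$$

Consider the two corners or endpoints of $\tilde H$ adjacent to $a$. The concave function $H$ touches $\tilde H$ from below at both. Between them, its slope therefore lies between the two slopes of $\tilde H$. So $|\Delta'|\le3$ there, and $\int\Delta\ge\eta^2/3$.

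Let $M$ be the maximum of the final $H$. Then $\int H'^2\ge4M^2$ and $\int H\le M$. Summing over the insertions and using the Cauchy–Schwarz inequality,

$$4M^2\le6\sum\eta\le6\Big(nS\sum\eta^2\Big)^{1/2}\le6(3nSM)^{1/2}.$$

Thus $M^3\le27nS/4$, and $f'(\beta)\le M\le2(nS)^{1/3}$. ∎

**Theorem 2.** $R_N(n,S)\ge\frac1{32}\max\{\sqrt n,(n^2/S)^{1/3}\}$.

**Proof.** Let $\beta>0$. Under mean $\beta$, the expected excess error in period $t$ over forecaster 1 is $\beta(1-f(\beta))$. Under mean $-\beta$, the excess over forecaster 2 is $\beta f(-\beta)$. Suppose that

$$f(\beta)-f(-\beta)\le\tfrac12\quad\text{for every table and period.} \tag{13}$$

Averaging over the two means and the table then shows that the regret is at least $\beta n/4$ on some sequence. By Lemma 4, (13) holds for $\beta=(nS)^{-1/3}/8$. This gives the bound $(n^2/S)^{1/3}/32$.

Under mean 0, every rule has expected total error $n/2$, and the best forecaster has $n/2-\frac12|\sum_t x_t|$. The sum has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, $E|\sum_t x_t|\ge\sqrt{n/3}$, which gives the other bound. ∎

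**Proof of the Corollary.** Let $1/2<\alpha\le2/3$. Theorem 2 requires $S\ge n^{2-3\alpha}/32^3$. By Theorem 1, $S=\lceil n^{2-3\alpha+3\gamma}\rceil$ suffices for any fixed $0<\gamma<\alpha-1/2$ and large $n$.

Let $2/3<\alpha<1$. Theorem 1 with $\gamma=\alpha-2/3$ shows that $O(\log\log n)$ bits suffice. For necessity we use a theorem of Chattopadhyay et al. (2018). It says that there is an absolute constant $C$ with the following property. If a Boolean function of $n$ signs is computed by an ordered read-once branching program of width $S$, then for each $j\ge1$ the absolute values of its Fourier coefficients of degree $j$ sum to at most $(C\ln n)^{Sj}$.

The coefficient of $\beta^j$ in $f(\beta)$ is the sum of the Fourier coefficients of degree $j$ of such a function. Taking $\beta=(C\ln n)^{-S}/5$ gives $|f(\pm\beta)-f(0)|\le1/4$, so (13) holds. Hence $R_N(n,S)\ge n(C\ln n)^{-S}/20$. Regret at most $n^\alpha$ therefore requires $S=\Omega(\log n/\log\log n)$, that is, $\Omega(\log\log n)$ bits. ∎

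**Theorem 3.** *For the constant forecasts 1 and 0 of a binary outcome, under absolute error, a deterministic averaging rule with $S$ states has regret at least $n/(4S)$ on some sequence.*

**Proof.** Let $p_t$ be the announced average, and draw $\theta$ uniformly from $[0,1]$. Let the outcome be 1 if $p_t<\theta$ and 0 otherwise. In period $t$ the rule's error exceeds that of the constant forecast $\theta$ by $|p_t-\theta|$. The total error of that constant forecast is a convex combination of the totals of the two forecasters. So the regret is at least $\sum_t|p_t-\theta|$.

For each $t$, $p_t$ lies in a set of at most $S$ numbers that does not depend on $\theta$. The distance from $\theta$ to this set is at most $a$ with probability at most $2Sa$, so its mean is at least $1/(4S)$. Some $\theta$ therefore gives regret at least $n/(4S)$. ∎
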